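# Fully Matched Ride-Hailing with Nearly Exact Forecasts: Tight Worst-Case Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao et al. (2023) plan ride-hailing matching and relocation from demand forecasts under a *full matching* rule: no vehicle may stay vacant in a zone where a request waits. They report that performance is insensitive to multiplicative forecast errors. This study determines how much of that robustness any policy can guarantee. We use their fluid dynamics with a fixed fleet, passengers who wait one interval, and completed trips as the objective. Travel times are at most $\tau\ge2$ intervals, and each demand lies in a known range whose endpoints differ by a factor $K$.

For every $1<K\le 2\tau-1$, the best competitive ratio against the clairvoyant fully matched optimum, over all networks and horizons, is exactly $2\tau-1$. For $K=1$ it is one. The lower bound uses asymmetric travel times and holds for randomized policies with any fixed window of exact look-ahead. If the platform may turn down a fraction $\theta$ of the requests in a zone, the ratio remains $2\tau-1$ for all $\theta<1-K^{-2}$ and is at most $K$ once $\theta\ge1-K^{-2}$. On every symmetric network with at least four zones and longest travel time $\tau$, independent uniform errors of relative size $\varepsilon$ force a ratio arbitrarily close to $\tau$ for some forecast. This takes $O(1/\varepsilon)$ intervals, and that order is optimal.

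## 1. Introduction

Ride-hailing platforms position vehicles according to demand forecasts, so a practical method must tolerate forecast errors. Gao et al. (2023) propose a two-layer method, MMA, whose strategic layer repeatedly solves a fluid planning model and whose execution layer carries out the resulting flows. A distinctive feature of MMA is full matching. The platform may choose which requests in a zone to serve, but it may not keep a vehicle vacant there while a request waits.

Gao et al. prove that this rule costs nothing in a stylized case with unit travel times. On data from Chengdu, they also find that MMA keeps a gain of more than 10% over batch matching when its forecasts are multiplied by random factors in $[0.5,1.5]$.

One would like to turn this observation into a guarantee whose loss vanishes with the forecast error. We show that this is possible in the stylized case. Once trips can last two intervals, no policy has such a guarantee uniformly in the horizon. The reason is that full matching lets errors accumulate. An unexpected request must be served, and it can carry a vehicle to a region where further long trips are compulsory. A small excess of such requests eventually drains the fleet.

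All results concern the fluid model of Section 3. The main contributions are as follows.

1. **The exact competitive ratio.** For travel times at most $\tau\ge2$ and forecast ranges of width $1<K\le2\tau-1$, the optimal ratio over all networks and horizons is $2\tau-1$. In the worst case, an error of 0.001% is therefore as harmful as an error of 50%. A fixed window of exact look-ahead does not help, and one linear program suffices to attain the ratio.

2. **The exact relaxation that restores robustness.** In the same range of $K$, permission to turn down a fraction $\theta$ of the requests has no worst-case value when $\theta<1-K^{-2}$. At that threshold the ratio becomes at most $K$.

3. **A bound for every network.** On each symmetric network with at least four zones and longest travel time $\tau$, independent uniform errors of size $\varepsilon$ force a ratio close to $\tau$ for a suitable forecast. The loss appears within $O(1/\varepsilon)$ intervals and cannot appear within $o(1/\varepsilon)$ intervals.

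Section 2 reviews related work, and Section 3 sets up the model. Section 4 gives the lower bounds and Section 5 the matching guarantees. Section 6 concludes. The proofs are in Appendix B.

## 2. Literature Review

Fluid models give strong guarantees for shared vehicle systems with known stationary demand (Braverman et al., 2019; Banerjee et al., 2022; Elmachtoub and Shi, 2026). Mo et al. (2026) study estimated demand. Under a margin condition, they show that the revenue effect of estimation error on their admission policy vanishes as data accumulate. Their operator may reject any request. Compulsory service appears in the first-come-first-served flows of Waserhole et al. (2013), who study offline optimization, and in Gao et al. (2023), which is the closest work.

Discontinuities at zero prediction error are known for other online problems. Elenter et al. (2024) and Benomar and Perchet (2025) show that algorithms with an optimal consistency–robustness tradeoff can be brittle. Christodoulou et al. (2026) prove a similar collapse for coordination mechanisms that are optimal under exact predictions. Azar et al. (2022) show that two mispredicted requests can make predictions useless in online metric matching. Our bounds apply to every policy, and every forecast entry is nearly exact. We know of no earlier bound of this kind for fleet control.

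Several of our tools are standard. We use random inputs as in Yao (1977) and the quadratic drift argument of Kingman (1962). Spencer et al. (2014) showed that future information can change the behavior of a heavily loaded queue, and our examples use a related effect. The allowance $\theta$ is a form of resource augmentation (Kalyanasundaram and Pruhs, 2000). The policy of Section 5.1 extends the imitation argument in Lemma 1 of Gao et al. (2023).

## 3. Methodological Framework

There is a finite set of zones, and the intervals are $t=1,\dots,T$. Travel from zone $i$ to zone $j$ takes $a_{ij}\in\{1,\dots,\tau\}$ intervals, with $a_{ii}=1$. A *node* is a pair $v=(t,i)$. The *arc* $e=(t,i,j)$ leads from $(t,i)$ to $(t+a_{ij},j)$ and may end after $T$. A divisible fleet of mass $m$ starts at nodes of interval 1. Arc $e$ has demand $D_e\ge0$, and unserved demand leaves after its interval.

A *plan* sends occupied flow $M_e\ge0$ and empty flow $E_e\ge0$ along each arc. Waiting is empty flow on $(t,i,i)$. Let $N_v$ be the vehicle mass present at $v$. Let $D_v$, $F_v$ and $E_v$ be the sums of $D_e$, $M_e$ and $E_e$ over the arcs leaving $v$. The constraints are

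$$M_e\le D_e,\qquad F_v+E_v=N_v,\qquad F_v\ge\min\{N_v,(1-\theta)D_v\}. \tag{1}$$

The parameter $\theta\in[0,1)$ is the *rejection allowance*. For $\theta=0$, (1) gives the full matching rule $F_v=\min\{N_v,D_v\}$.

Let $\mathrm{OPT}(D)$ be the largest value of $\sum_eM_e$ with $\theta=0$. This is the strategic-layer model of Gao et al. (2023) in their stylized case, except that travel times may exceed one. Flows decompose into paths, so we may speak of individual vehicles.

An *instance* specifies the network, horizon, initial fleet and a forecast $\hat D$. The true demand lies in the *band*

$$\hat D_e\le D_e\le K\hat D_e\quad\text{for all }e.$$

Relative errors of at most $\varepsilon$ correspond to $K=(1+\varepsilon)/(1-\varepsilon)$.

A policy with *look-ahead* $w\ge0$ knows the instance. When it acts in interval $t$, it also knows the true demand of all intervals up to $t+w$. It may randomize and has unlimited computing power. This includes any rolling-horizon use of the strategic-layer model, even with exact solutions.

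Write $\mathrm{ALG}$ for the mass of trips that the policy serves. The policy is *$\lambda$-competitive* if $\lambda\,\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}(D)$ for every $D$ in the band. Let $\mathrm{CR}(\tau,K,\theta,w)$ be the infimum of the $\lambda$ for which every instance has such a policy. The benchmark always obeys strict full matching, even when the policy has an allowance.

## 4. The Lower Bounds

Both constructions have *lanes*, where vehicles complete one trip per interval, and *depots*, where they are confined to long trips. A periodic *toll* forces some vehicles from a lane to a depot, and a *release* lets some return.

The horizon consists of rounds $k=0,\dots,n-1$, each of $P$ intervals. We write $s=t-kP\in\{1,\dots,P\}$ for the time within round $k$. A *large* demand is one whose true value is always at least $m/(1-\theta)$. By (1), every vehicle at a node with a large demand must take a trip.

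### 4.1 An Arbitrary Network

Take any network with four distinct zones $A,B,Z,Z'$, and put $\rho=(a_{ZZ'}+a_{Z'Z})/2$. Fix $0<\varepsilon\le1/2$. The true demand on each arc leaving $v$ is its nominal value times $\xi_v$, where the $\xi_v$ are independent and uniform on $[1-\varepsilon,1+\varepsilon]$.

Let $P\ge3\tau+w+2$ be a multiple of $2\rho$. The fleet starts in $A$. The nominal demands are as follows, where "large" means $4m$.

- **Lanes.** At $s=1$, the *switch*, all four arcs within $\{A,B\}$ have large demand. At $s_h=P-\tau-a_{hZ}$, the *toll* of lane $h\in\{A,B\}$, the only demand in $h$ is one unit to $Z$. At all other times, the only demand in $h$ is a large one to $h$ itself.
- **Depots.** The arcs $Z\to Z'$ and $Z'\to Z$ always have large demand. At $s=P-\tau$, the *release*, there is also demand $r=1-\varepsilon/6$ from $Z$ to $A$.
- **Other zones.** Each always has a large demand to $Z$.

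**Proposition 1.** *For every such network and all $w\ge0$ and $\delta>0$, there is a constant $C=C(\tau,w,\delta)$ with the following property. For every $0<\varepsilon\le1/2$, the construction has parameters with $T\le C/\varepsilon$ such that every policy with look-ahead $w$ and allowance $\theta\le\varepsilon/12$ satisfies*

$$\mathbb E[\mathrm{OPT}]\ge(\rho-\delta)\,\mathbb E[\mathrm{ALG}].$$

A clairvoyant planner selects the lane with the smaller toll, whose mean is $1-\varepsilon/3$. An online policy faces a toll of mean 1. The mean release lies between these values, so the depots stay nearly empty for the planner and fill up for the policy.

On a symmetric network, we can choose $Z$ and $Z'$ so that $\rho$ is the longest travel time. The benchmark plan in the proof never relocates. The proposition therefore also holds when relocation is costly or forbidden.

### 4.2 A Ring Network

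Two changes make the bound sharp. Depot vehicles are left idle at times when they cannot catch up with a lane, which lowers their trip rate to $1/(2\tau-1)$. The release is also made risky, so that an online policy can use only the lower end of its range.

Let $\tau\ge2$, $L=2\tau-1$ and $(1-\theta)K^2>1$. Choose $c$ with $1/K<c<(1-\theta)K$. Then choose an integer $q$ and $\eta\in(0,1)$ such that

$$\gamma_1=(1-\theta)K(1-1/q)-c>0,\qquad \gamma_2=(1-\eta)Kc-1>0. \tag{2}$$

**Zones.** There are *main lanes* $h=1,\dots,q$ and a *return lane* $h=0$. Lane $h$ consists of zones $(h,i)$ at *positions* $i=0,\dots,L-1$. There are also four depots $Z,Z',Y,Y'$, all at position 0.

Travel to a depot from another zone takes $\tau$ intervals. Travel to a lane zone from another zone takes $\min\{\tau,d\}$ intervals, where $d\in\{1,\dots,L\}$ is the forward difference of positions modulo $L$. The triangle inequality holds, because two legs shorter than $\tau$ have a sum less than $L$.

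**Nodes.** The *phase* of interval $t$ is $t\bmod L$. There are three kinds of nodes.

- A node is *in step* if it is in a lane and its position equals the phase. It has a large demand to the next position of the same lane.
- A node is *quiet* if its phase is $L-u$ for some $1\le u\le\tau-1$, and its zone is a depot or has a position between $1$ and $\tau-1-u$. It has no demand.
- Every other node is a *trap*, with a large demand to one depot. In phase 0, the trap at $Z$ leads to $Z'$ and the trap at $Z'$ leads to $Z$. Traps at $Y$ lead to $Y'$. All remaining traps lead to $Y$.

**Rounds.** Let $P=HL>2L+w+1$ with $H\ge4$ even. The fleet starts in zone $(1,1)$. The demands above are modified at four times in each round.

| Time | Event | Demand |
|---|---|---|
| $s=1$ | Switch | Large demand from $(h,1)$ to $(h',2)$ for all main lanes $h,h'$. |
| $s=2L$ | Release | An additional large demand from $Z$ to $(0,1)$. |
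| $s=P-L$ | Toll | In each main lane $h$, the only demand at $(h,0)$ is $d_h\in\{1,K\}$ to $Z$. |
| $s=P$ | Merge | At $(0,0)$, the only demands are $g\in\{c,Kc\}$ to $(1,1)$ and a large one to $Y$. |

One uniformly random main lane has $d_h=1$, and the others have $d_h=K$. Independently, $g=c$ with probability $\eta$ and $g=Kc$ otherwise. Rounds are independent. Large demands equal $m/(1-\theta)$. The forecast is the smallest possible value of each demand, so every realization lies in the band.

**Proposition 2.** *Let $\tau\ge2$, $K>1$, $0\le\theta<1-K^{-2}$, $w\ge0$ and $\delta>0$. For suitable $H$, $m$ and $n$, every policy with look-ahead $w$ and allowance $\theta$ satisfies*

$$\mathbb E[\mathrm{OPT}]\ge(2\tau-1-\delta)\,\mathbb E[\mathrm{ALG}].$$

## 5. The Attainable Guarantees

The policies in this section use no look-ahead.

### 5.1 Following a Linear Program

Ignore full matching, and compute a fleet flow $x$ that maximizes $\sum_e\min\{x_e,K\hat D_e\}$. Decompose $x$ into routes and assign one to each vehicle. Initially every vehicle is *on route*. At each node, proceed as follows.

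1. On-route vehicles serve as much demand as possible on the next arcs of their routes.
2. The remaining vehicles serve as many of the remaining requests as possible. These trips are called *forced*.
3. Unmatched on-route vehicles travel empty along their routes.

A vehicle that starts a forced trip in interval $t$ goes off route. Its *target* is the first node of its route in an interval at least $t+2\tau$. Whenever it is unmatched, it drives to the target's zone or waits there. It is on route again upon reaching the target node. A new forced trip resets the target, and an unmatched vehicle without a target waits.

### 5.2 The Optimal Ratio

**Proposition 3.** *Every instance has deterministic policies with the following competitive ratios.*

*(a) $\max\{K,2\tau-1\}$, with $\theta=0$.*

*(b) $K$, with any $\theta\ge1-K^{-2}$.*

*(c) $1/(1-(K-1)T)$, with $\theta=0$, provided that $(K-1)T<1$.*

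Part (a) is attained by the policy of Section 5.1. The policies for (b) and (c) imitate an optimal plan for the most favorable demand in the band. We do not claim that this plan can be computed efficiently.

A policy that is competitive on every realization is also competitive in expectation. Propositions 2 and 3 therefore give the main result.

**Corollary 4.** *Let $\tau\ge2$, $1\le K\le2\tau-1$ and $w\ge0$. Then*

$$\mathrm{CR}(\tau,K,\theta,w)=2\tau-1\quad\text{if }\theta<1-K^{-2},$$

$$\mathrm{CR}(\tau,K,\theta,w)\le K\quad\text{if }\theta\ge1-K^{-2}.$$

*In particular, under full matching the ratio is one at $K=1$ and $2\tau-1$ throughout $1<K\le2\tau-1$.*

For $\tau=1$, part (a) gives the ratio $K$, so the stylized case of Gao et al. (2023) is robust. Part (c) shows that the loss vanishes when $\varepsilon T\to0$. Hence the horizon in Proposition 1 has the optimal order.

## 6. Conclusion

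Under full matching and over long horizons, improving an already accurate forecast does not improve the worst-case guarantee. Neither does a fixed window of exact look-ahead. The guarantee is restored by a rejection allowance of $1-K^{-2}$, which is about $4\varepsilon$ for small relative errors $\varepsilon$. No smaller allowance suffices on all networks.

These are worst-case results for passengers who wait one interval, and they do not conflict with the Chengdu experiments. They show that the robustness observed there cannot be guaranteed for all demand patterns.

Two constants remain open. On symmetric networks with at least four zones, we place the ratio for small errors between $\tau$ and $2\tau-1$. For $K>2\tau-1$ and $\theta<1-K^{-2}$, we place the general ratio between $2\tau-1$ and $K$.

## Appendix A. Nomenclature

| Notation | Explanation |
|---|---|
| $\tau$, $L$ | Bound on travel times, and $2\tau-1$ |
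| $K$, $\theta$, $w$ | Band width, rejection allowance, look-ahead |
| $m$, $n$, $P$ | Fleet mass, number of rounds, round length |
| $X_k$ | The policy's mass in the lanes at the start of round $k$ |
| $Q_k$ | The benchmark's mass outside the lanes at the start of round $k$ |
| $\mathcal F_k$ | The policy's random bits and all demands up to interval $kP+1+w$ |

## Appendix B. Proof

### B.1 Proof of Proposition 1

We first record a drift estimate. Sums over $k$ run from $0$ to $n-1$.

**Lemma 5.** *Let $U_0,\dots,U_n\in[0,m]$ be random variables satisfying*

$$U_{k+1}\le(U_k+\Delta_k)^++\sigma_k,\qquad \sigma_k\ge0,\qquad |\Delta_k|\le b,\qquad \mathbb E[\Delta_k\mid U_k]\le-\gamma<0.$$

*Then*

$$\sum_k\mathbb E U_k\le\frac{nb^2+m^2+2m\sum_k\mathbb E\sigma_k}{2\gamma}.$$

*Proof.* For $u\in[0,m]$ and $\sigma\ge0$, we have $u^2\le((u-\sigma)^+)^2+2m\sigma$. Hence $U_{k+1}^2\le(U_k+\Delta_k)^2+2m\sigma_k$. Taking expectations gives

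$$\mathbb EU_{k+1}^2\le\mathbb EU_k^2-2\gamma\,\mathbb EU_k+b^2+2m\,\mathbb E\sigma_k.$$

Sum this inequality over $k$. □

We may assume $\theta=\varepsilon/12$, since a larger allowance only enlarges the class of policies. Set $n=\lceil m^2/\varepsilon\rceil$. Let $\zeta_k$ be the multiplier at the release node of round $k$.

*The policy.* Call a vehicle *parked* if it is at, or traveling to, $Z$ or $Z'$. A parked vehicle remains parked unless it takes the release.

Vehicles can be unmatched only at tolls. Every empty move therefore ends by $s=P-1$. If it ends outside $\{A,B,Z,Z'\}$, the vehicle must immediately leave for $Z$. Released vehicles reach $A$ by $s=P$. Thus each vehicle starts a round either in a lane or parked.

After the switch, one lane holds or is about to receive mass at least $X_k/2$. Choose such a lane using $\mathcal F_k$, and let $\xi_k$ be its toll multiplier. Since $s_h\ge\tau+w+2$, the multipliers $\xi_k$ and $\zeta_k$ are independent of $\mathcal F_k$. The mass arrives before the toll and must stay in the lane until then.

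If $X_k\ge3$, this mass is at least $3/2\ge\xi_k$. By (1), at least $(1-\theta)\xi_k$ of it becomes parked. Hence

$$X_{k+1}\le X_k+\Delta_k,\qquad \Delta_k=r\zeta_k-(1-\theta)\xi_k.$$

If $X_k<3$, then $X_{k+1}<5$. In both cases, $U_k=(X_k-5)^+$ satisfies $U_{k+1}\le(U_k+\Delta_k)^+$.

We have $\mathbb E[\Delta_k\mid\mathcal F_k]=-\varepsilon/12$. Both terms of $\Delta_k$ lie in $[1-2\varepsilon,1+\varepsilon]$, so $|\Delta_k|\le3\varepsilon$. Lemma 5 gives

$$\sum_k\mathbb EU_k\le54\varepsilon n+6m^2/\varepsilon\le33n,$$

and so $\sum_k\mathbb EX_k\le38n$.

A vehicle that starts a round parked and is not released starts at most $P/\rho$ trips in that round. The other vehicles have mass at most $X_k+3/2$, and each starts at most $P$ trips. Therefore

$$\mathbb E[\mathrm{ALG}]\le nP\,(m/\rho+40). \tag{3}$$

*The benchmark.* At each switch, send all lane vehicles to the lane with the smaller toll. At the toll, serve as much demand as possible and let the other vehicles wait. At the release, send as much mass as possible to $A$. This plan obeys full matching.

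Toll trips reach $Z$ exactly at the release time, and $2\rho$ divides $P$. So every parked vehicle is at $Z$ at each release. If $\xi_k^A$ and $\xi_k^B$ are the two toll multipliers, then

$$Q_{k+1}\le\bigl(Q_k+\min\{\xi_k^A,\xi_k^B\}-r\zeta_k\bigr)^+.$$

The increment is independent of $Q_k$, has mean $-\varepsilon/6$, and has absolute value at most $3\varepsilon$. Lemma 5 gives $\sum_k\mathbb EQ_k\le27\varepsilon n+3m^2/\varepsilon\le17n$.

In round $k$, mass at least $m-Q_k-3/2$ starts in a lane and avoids the toll trip. Each such vehicle serves at least $P-\tau$ trips. For $m>19$ it follows that

$$\mathbb E[\mathrm{OPT}]\ge n(P-\tau)(m-19). \tag{4}$$

The ratio of the bounds (4) and (3) tends to $\rho$ as $m,P\to\infty$, uniformly in $\rho\le\tau$. Thus $m$ and $P$ can be bounded in terms of $\tau$, $w$ and $\delta$. Finally, $T=nP\le2m^2P/\varepsilon$. □

### B.2 Proof of Proposition 2

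Call a node *parked* if it is quiet or is a trap of phase at most $\tau-1$. All depot nodes are parked. Call a parked node *lost* unless it is at $Z$ or $Z'$ in one of the phases $0,\tau,\tau+1,\dots,L-1$. A vehicle is parked, or lost, if it is at or traveling to such a node.

**Lemma 6.** *A parked vehicle remains parked unless it takes the release. A lost vehicle remains lost and cannot take the release.*

*Proof.* At a trap, the vehicle must take a trip. Except for the release, this trip ends at a depot, and hence at a parked node.

Now consider a quiet node of phase $L-u$ and position $i$, so that $0\le i\le\tau-1-u$. Suppose the vehicle makes a move of duration $\ell$.

*Case I: $\ell<u$.* The vehicle waits or moves to a lane zone at position $i+\ell$. It arrives in phase $L-(u-\ell)$. Since $i+\ell\le\tau-1-(u-\ell)$, the new node is quiet.

*Case II: $\ell\ge u$.* The vehicle arrives in phase $j=\ell-u\le\tau-1$. The new node is parked unless it is a lane zone at position $j$. We exclude this for each kind of move.

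- If the vehicle waits, then $\ell=u=1$ and $j=0$. But a quiet lane zone has position at least 1.
- If it changes zone and $\ell<\tau$, its new position is $i+\ell$. This is less than $L$ and greater than $j$.
- If $\ell=\tau$, then $1\le j-i\le\tau-1$. Travel to a lane zone at position $j$ would therefore take $j-i<\tau$ intervals.

This proves the first claim. For the second, a lost trap leads to $Y$ or $Y'$, all of whose nodes are lost. A lost quiet node is not at $Z$ or $Z'$. A move from it to either of these depots arrives in phase $\tau-u\in[1,\tau-1]$, and thus at a lost node. Any other move ends at a parked node outside $Z$ and $Z'$, which is also lost. The release node is not lost. □

*The policy.* An in-step vehicle can be unmatched only at a toll. An empty move from there ends by $s=P-L+\tau\le P-1$. It ends at an in-step node, a parked node, or a trap that sends the vehicle to a depot. The merge empties the return lane. Hence each vehicle starts a round either in step in a main lane or parked.

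Let $y_k$ be the mass released in round $k$, and put $\sigma_k=(y_k-c)^+$. This mass must follow the return lane to the merge. It is chosen before $g$ is visible, because $P-2L>w$. With conditional probability $\eta$ we have $g=c$, and then mass at least $\sigma_k$ is sent to $Y$. By Lemma 6, a vehicle can become lost only once. Therefore

$$\sum_k\mathbb E\sigma_k\le m/\eta. \tag{5}$$

Using $\mathcal F_k$, choose a main lane that receives mass at least $X_k/q$ at the switch. Let $d$ be its toll, and put $\Delta_k=c-(1-\theta)d$. The tolls of the round are independent of $\mathcal F_k$. So (2) gives $\mathbb E[\Delta_k\mid\mathcal F_k]\le-\gamma_1$, and we also have $|\Delta_k|\le K$.

If $X_k\ge qK$, the chosen lane holds mass at least $d$ at its toll. It must send at least $(1-\theta)d$ to $Z$. By Lemma 6,

$$X_{k+1}\le X_k-(1-\theta)d+y_k\le X_k+\Delta_k+\sigma_k.$$

If $X_k<qK$, then $X_{k+1}\le qK+c+\sigma_k$. In both cases, $U_k=(X_k-qK-c)^+$ satisfies the recursion of Lemma 5. Together with (5) and $y_k\le c+\sigma_k$, the lemma gives

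$$\sum_k\mathbb E[X_k+y_k]\le C_1n+O(1),\qquad C_1=qK+2c+\frac{K^2}{2\gamma_1}.$$

Here and below, $O(1)$ may depend on $m$ and on the constants in (2), but not on $n$ or the policy.

Consider a vehicle that starts a round parked and is not released. It can start trips only in phases $0,\dots,\tau-1$, and each trip lasts $\tau$ intervals. It therefore starts at most one trip in each block of these phases. A round meets $H+1$ such blocks. All other vehicles have total mass at most $X_k+y_k$. Hence

$$\mathbb E[\mathrm{ALG}]\le n(H+1)m+P\bigl(C_1n+O(1)\bigr). \tag{6}$$

*The benchmark.* At the switch, send all lane vehicles to the lane with toll 1. At the toll, serve as much demand as possible. The remaining vehicles drive empty to the next position of the lane, where they are again in step.

Parked vehicles wait at quiet nodes and shuttle between $Z$ and $Z'$ in phase 0. Since $H$ is even, those not yet released are at $Z$ at every even multiple of $L$, including each release time. Release mass $\min\{Q_k,g_k\}$, where $g_k$ is the value of $g$ in round $k$. All of this mass passes the merge. The plan obeys full matching, and

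$$Q_{k+1}\le(Q_k-g_k)^++1.$$

Thus $U_k=(Q_k-1)^+$ satisfies $U_{k+1}\le(U_k+1-g_k)^+$. The increment $1-g_k$ is independent of $U_k$, has mean at most $-\gamma_2$, and has absolute value at most $Kc$. Lemma 5 gives

$$\sum_k\mathbb E[Q_k+1]\le C_2n+O(1),\qquad C_2=2+\frac{(Kc)^2}{2\gamma_2}.$$

In round $k$, mass at least $m-Q_k-1$ serves $P-1$ trips. Hence

$$\mathbb E[\mathrm{OPT}]\ge(P-1)\bigl(n(m-C_2)-O(1)\bigr). \tag{7}$$

The constants $C_1$ and $C_2$ do not depend on $m$ or $H$. Let $n\to\infty$ and then $m\to\infty$. The ratio of the bounds (7) and (6) tends to $(HL-1)/(H+1)$. This exceeds $L-\delta$ for large $H$. □

### B.3 Proof of Proposition 3

*Part (a).* Step 2 of the policy ensures full matching. Let $G$ be the total mass of forced trips. Let $z_e\le x_e$ be the mass that is on route at the tail of $e$ and has $e$ as its next arc. Then

$$\mathrm{ALG}=\sum_e\min\{z_e,D_e\}+G.$$

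Suppose a vehicle starts a forced trip in interval $t$ and is not forced again before its target. The trip ends by $t+\tau$, and the vehicle reaches the target's zone by $t+2\tau$. It therefore reaches its target on time.

Consequently, whenever a vehicle misses a node of its route, its latest forced trip began between $1$ and $L=2\tau-1$ intervals earlier. A route has at most one node in each interval, so $\sum_e(x_e-z_e)\le LG$. With $\Lambda=\max\{K,L\}$, we obtain

$$\begin{aligned}
\mathrm{ALG}&\ge\sum_e\Bigl(\min\{z_e,D_e\}+\frac{x_e-z_e}{L}\Bigr)\\
&\ge\sum_e\min\Bigl\{\frac{x_e}{L},D_e\Bigr\}\\
&\ge\frac1\Lambda\sum_e\min\{x_e,K\hat D_e\}.
\end{aligned}$$

Any plan for $D$ gives a fleet flow $M+E$ with $M_e\le K\hat D_e$. By the optimality of $x$, the last sum is at least $\mathrm{OPT}(D)$.

*A reference plan for (b) and (c).* The triples $(D,M,E)$ with $D$ in the band that satisfy (1) with $\theta=0$ form a nonempty compact set. Let $(D^*,M^*,E^*)$ maximize $\sum_eM_e$ over this set, and let $V^*$ be the maximum. This triple depends only on the instance.

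For every $D$ in the band, we have $V^*\ge\mathrm{OPT}(D)$ and $D_e^*/K\le D_e\le KD_e^*$. Moreover, if $E_v^*>0$, full matching gives $M_e^*=D_e^*$ on all arcs leaving $v$.

*Part (b).* Let a fraction $1/K$ of the fleet at each initial node execute the plan $(M^*/K,E^*/K)$. This is possible because $M_e^*/K\le D_e$. The other vehicles serve as many remaining requests as possible and otherwise wait. Then $\mathrm{ALG}\ge V^*/K$.

It remains to check the last constraint in (1) at a node $v$ where some vehicle is unmatched. If that vehicle belongs to the second group, all requests at $v$ are served. Otherwise $E_v^*>0$, and

$$F_v\ge D_v^*/K\ge D_v/K^2\ge(1-\theta)D_v.$$

*Part (c).* Label each vehicle *core* or *spare*, with all vehicles initially core. At each node $v$, proceed as follows.

1. Core vehicles serve up to $\min\{M_e^*,D_e\}$ on each outgoing arc, as far as their mass permits.
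2. The remaining vehicles serve as many remaining requests as possible. Core vehicles used here become spare.
3. The remaining core vehicles move empty, using at most $E_e^*$ on each arc. Any excess becomes spare. Unmatched spare vehicles wait.

This policy obeys full matching. The core flows $(M',E')$ satisfy $M'\le M^*$ and $E'\le E^*$. Hence the core mass at $v$ is at most $N_v^*=F_v^*+E_v^*$.

Let $S=\sum_e\min\{M_e^*,D_e\}$, summed over the arcs leaving $v$. Then $S\ge F_v^*/K$, so $F_v^*-S\le(K-1)F_v^*$. Let $f$ be the core mass used in step 2. Step 3 turns mass at most $(F_v^*-S-f)^+$ into spare vehicles. The total mass that becomes spare at $v$ is therefore at most $\max\{f,F_v^*-S\}$.

If $E_v^*=0$, then $f\le F_v^*-S$. If $E_v^*>0$, then

$$f\le D_v-S=\sum_e(D_e-D_e^*)^+\le(K-1)F_v^*.$$

In either case, at most $(K-1)F_v^*$ becomes spare at $v$. Over all nodes, at most $(K-1)V^*$ becomes spare.

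The difference $(M^*+E^*)-(M'+E')$ is a nonnegative flow whose sources are exactly these newly spare masses. Each of its paths has at most $T$ arcs. Therefore $\sum_e(M_e^*-M_e')\le T(K-1)V^*$, and

$$\mathrm{ALG}\ge\sum_eM_e'\ge\bigl(1-(K-1)T\bigr)\,\mathrm{OPT}(D).\qquad\square$$
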